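# Minimax Rates for Every Design in Offline Distributionally Robust Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline guarantees for distributionally robust linear Markov decision processes (MDPs) measure the logged features through a covariance matrix. In this model each transition is drawn from one of $d$ latent factors, and the covariance does not record which samples can be attributed to a factor with confidence. We ask what a given list of logged features is worth, and answer up to logarithmic factors. For every list, with two auxiliary factors appended, and every total variation radius, the minimax sub-optimality gap is determined by a convex program that weights samples by their purity. For temporally independent data the result needs no coverage assumption and no burn-in, and it loses no polynomial factor of $d$. Two datasets with the same covariance matrix can require $H^3/\epsilon^2$ and $H^4/\epsilon^2$ samples per step, and every exponent in between occurs. We also show that the variance in existing variance-aware bounds can be replaced by the variance within factors. The price is a fourth-root rate in the sample size, which we prove unavoidable.

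## 1 Introduction

Distributionally robust offline reinforcement learning (RL) uses a fixed dataset to find a policy that performs well in every environment near the one that produced the data. For large state spaces, a standard model is the $d$-rectangular robust linear MDP, or Lin-RMDP (Ma et al., 2022; Blanchet et al., 2023). Each state-action pair has a known probability vector $\phi(s,a)$ over $d$ factors. The next state is drawn from a randomly selected factor, and an adversary may perturb each factor.

For total variation (TV) perturbations, Wang, Shi and Chi (2024) proposed the algorithm DROP, which penalizes factor $i$ in proportion to $\|\mathbf 1_i\|_{\Lambda^{-1}}$, where $\Lambda$ is the covariance matrix of the logged features. Their partial and full coverage assumptions also constrain only second moments. Both lead to a sample complexity proportional to $H^4$, where $H$ is the horizon, while the tabular special case needs at most $H^3$.

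Second moments leave something out. A sample with feature $(1,0)$ certainly came from the first factor, whereas a sample with feature $(3/4,1/4)$ may have come from either. A rare outcome of the first factor stands out in the former and can be masked by the second factor in the latter. Over a long horizon, such rare outcomes decide which policy is best. This suggests the following question.

> *Given the features in a batch dataset, how well can a robust policy be learned, and does their covariance matrix determine the answer?*

### 1.1 Main contribution

We call the list of logged features the *design*. Let $\rho$ be the TV radius, let $R\asymp\min\{H,1/\rho\}$ be the bound on the range of robust value functions defined in Section 2, and put $v_\rho=(1-\rho)/R$. To each design and factor $i$ we attach the *hidden mass* $\beta_i(v)$, the value of a convex program in $d$ variables.

- **The minimax rate for every design.** A pessimistic algorithm, PROP, has sub-optimality $\widetilde O(HR\min\{v_\rho,\max_i\beta_i(v_\rho)\})$, where $i$ ranges over the factors used by an optimal policy (Theorem 1). A matching lower bound holds for every design, once two auxiliary factors are appended, at every sample size and every $\rho\in[0,1)$ (Theorem 2 and Corollary 1).
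- **The covariance matrix does not determine the rate.** Two designs with identical covariance have sample complexities that differ by the factor $R/(1-\rho)$. For $\rho\le1/H$, every rate $H^{3+\alpha}/\epsilon^2$ with $\alpha\in[0,1]$ is the minimax rate of some family of designs (Corollary 2).
- **A bound in terms of the variance within factors.** Under full coverage, a trimmed variant, PROP-T, has sub-optimality $\widetilde O(H\sigma\max_i\sqrt{\beta_i(0)})$. Here $\sigma^2$ bounds the variance of the optimal value under each factor (Theorem 3). On mixed designs this is a fourth-root rate, and it is optimal (Theorem 4 and Corollary 3).

| Result | Coverage | Sub-optimality gap |
|---|---|---|
| DROP (Wang et al., 2024) | full | $\sqrt d\,H^2/\sqrt{\kappa N}$ |
| VA-DRPVI (Liu and Xu, 2024) | full | $\sqrt d\,HR/\sqrt{\kappa N}$ |
| PROP (this work) | arbitrary | $HR\min\{v_\rho,\max_i\beta_i(v_\rho)\}$ |
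| Lower bound (this work) | every padded design | $HR\min\{v_\rho,\max_i\beta_i(v_\rho)\}$ |
| PROP-T (this work) | full | $H\min\{\sigma(\kappa N)^{-1/4},\,R(\kappa N)^{-1/2}\}$ |

*Table 1. Bounds up to logarithmic factors, with $N$ samples per step. Full coverage means $\Lambda\succeq\kappa NI$, which implies $\beta_i\le\sqrt{3/(\kappa N)}$. The full-coverage rows require a burn-in. The first two rows are stated for trajectories; Section 2 relates the data models.*

### 1.2 Related works

**Robust RL with linear MDPs.** Wang et al. (2024) and Liu and Xu (2024) use variance-weighted regression under full coverage, in the algorithms DROP-V and VA-DRPVI. Liu and Xu also prove a lower bound on one family of instances, within $\widetilde O(\sqrt d)$ of their upper bound. Wang et al. leave open a lower bound for the whole range of $\rho$, which Theorem 2 supplies design by design. Saving $\sqrt d$ by concentrating in finitely many directions is a known device (Xiong et al., 2023). Our new ingredients are the purity weights and the resulting dependence on the design and the horizon.

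**Horizon dependence.** Tabular TV-robust MDPs need $H^2R/\epsilon^2$ samples per step and state-action pair when $\rho$ is bounded away from one (Shi et al., 2024). Linear models retain the tabular horizon dependence when a simulator can be queried at anchor points (Yang and Wang, 2019). Xi and Xie (2026) show that offline data can cost an extra horizon factor under general function approximation, by hiding the types of many states. Our separation uses two states and known features, and we determine its size for each design. We use the total variance argument of Azar et al. (2013) in the self-bounding form of Li et al. (2024).

**Estimation in mixtures.** One step of our model is a mixture with varying concentrations, for which least-squares weights are classical (see Maiboroda and Sugakova, 2019). Deriving an affine estimator from the dual of a modulus of continuity follows Donoho (1994) and Juditsky and Nemirovski (2009). The error $\sigma\sqrt\eta$ caused by a hidden mass $\eta$ is familiar from trimmed means (Lugosi and Mendelson, 2021), and a fourth-root rate of this kind arises under local privacy (Duchi et al., 2018).

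**Notation.** We write $\mathbf 1_i$ for the $i$-th basis vector, $x_+=\max\{x,0\}$, $\operatorname{sp}(V)=\max V-\min V$, and $\psi(x)=\min\{x,1-x\}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dHN/\delta)$.

## 2 Problem Setup

**Lin-RMDPs.** The state and action spaces are finite, and no bound depends on their sizes. The known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$. The nominal kernel is
$$P^0_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i},$$
where the factors $\mu^0_{h,i}$ are unknown distributions over states. The rewards $r_h=\phi^\top\theta_h\in[0,1]$ are treated as known (see Remark 1 in Appendix B.1). For $\rho\in[0,1)$, the uncertainty set $\mathcal P^\rho$ consists of the kernels obtained by moving each factor by at most $\rho$ in TV distance.

**Robust value functions.** For a Markov policy $\pi$, let $V^\pi_h=\inf_{P\in\mathcal P^\rho}V_h^{\pi,P}$. There is a deterministic optimal policy $\pi^\star$, with value $V^\star_h$, and the robust Bellman equations hold (Iyengar, 2005; Wang et al., 2024):
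$$
V^\pi_h(s)=\mathbb E_{a\sim\pi_h(s)}\Big[r_h(s,a)+\sum_i\phi_i(s,a)\,\nu_{h,i}(V^\pi_{h+1})\Big],\qquad \nu_{h,i}(V)=\min_{\mathrm{TV}(\mu,\mu^0_{h,i})\le\rho}\mathbb E_\mu V .
$$
For $V^\star$, the expectation over actions becomes a maximum.

Let $F(t)=\mu^0_{h,i}(V>t)$. Every feasible $\mu$ has $\mu(V>t)\ge(F(t)-\rho)_+$. Moving the highest-valued mass $\rho$ to a minimizer of $V$ gives equality for all $t\ge\min V$. Therefore
$$
\nu_{h,i}(V)=\min V+\int_{\min V}^{\max V}(F(t)-\rho)_+\,dt. \tag{1}
$$
We define
$$
R=\sum_{k=0}^{H-1}(1-\rho)^k,\qquad v_\rho=\frac{1-\rho}{R},
$$
and note that $1\le R\le\min\{H,1/\rho\}$.

**Offline data.** At step $h$ we observe $N_h\le N$ transitions $(s^\tau_h,a^\tau_h,y^\tau_h)$. The state-action pairs are fixed, and the next states $y_h^\tau\sim P^0_h(\cdot\mid s_h^\tau,a_h^\tau)$ are independent over all $h$ and $\tau$. The *design* at step $h$ is the list $\Phi_h$ of vectors $\phi^\tau=\phi(s_h^\tau,a_h^\tau)$. A sample is *pure* if its feature is a basis vector.

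This is the temporally independent model in which Wang et al. (2024, Theorem 3) analyze DROP. It can be obtained from $K$ trajectories by assigning $K/H$ of them to each step and conditioning on the logged pairs. Alternatively, the two-fold subsampling of Li et al. (2024) retains a constant fraction of the data once $K$ exceeds, up to logarithms, the inverse of the smallest positive behavior occupancy.

**Learning goal.** For an initial distribution $\zeta$, we seek a policy with small sub-optimality gap $\operatorname{SubOpt}(\widehat\pi)=\mathbb E_{s\sim\zeta}[V_1^\star(s)-V_1^{\widehat\pi}(s)]$.

## 3 Algorithm and Performance Guarantees

### 3.1 Hidden mass and purity weights

For a design $\Phi$, a factor $i$ and $v\ge0$, define the **hidden mass**
$$
\beta_i(v)=\max\Big\{z_i:\ z\in[-1,1]^d,\ z_i>0,\ \sum_\tau\frac{\langle\phi^\tau,z\rangle^2}{v+z_i+1-\phi_i^\tau}\le1\Big\}. \tag{2}
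$$
This program is convex. The point $\mathbf 1_i/N$ is feasible, so the maximum is attained and lies in $[1/N,1]$. We write $\beta_{h,i}$ for the hidden mass of $\Phi_h$.

To interpret (2), take an event with probability $v$ under factor $i$ and $1/2$ under the other factors, and add $z_j$ to its probability under each factor $j$. Its indicator in sample $\tau$ has mean shifted by $\langle\phi^\tau,z\rangle$ and variance comparable to the denominator. Thus $\beta_i(v)$ measures how far factor $i$ can change without being detected. The term $1-\phi^\tau_i$ is the impurity of the sample with respect to factor $i$.

The dual of (2) provides an estimator.

**Lemma 1 (Purity weights).** *Let $\beta=\beta_i(v)$ and $q_\tau=v+\beta+1-\phi_i^\tau$. There are weights $\omega_\tau\in\mathbb R$ and $\lambda\ge0$ such that*
$$
\Big\|\mathbf 1_i-\sum_\tau\omega_\tau\phi^\tau\Big\|_1+\lambda=\beta,\qquad \sum_\tau\omega_\tau^2q_\tau=\lambda^2,\qquad |\omega_\tau|\le\lambda\ \text{ for all }\tau .
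$$

We use these weights to build a confidence band for the tail $F$ in (1). Fix $\delta\in(0,1)$ and put
$$\ell=\log(60dHN^2/\delta),\qquad L=410\ell^2.$$
Fix $h$, $i$ and $V$. For each grid point $x\in\{0,1/N,\dots,1\}$, let $\beta^x=\beta_{h,i}(\psi(x))$ and let $\omega^x$ be the weights for $v=\psi(x)$. Define
$$
\begin{aligned}
\widehat F^x(t)&=\textstyle\sum_\tau\omega^x_\tau\,\mathbb 1\{V(y_h^\tau)>t\},\\
F^-(t)&=\max\big(\{0\}\cup\{x:\widehat F^x(t)>x+5\ell\beta^x\}\big),\\
F^+(t)&=\min\big(\{1\}\cup\{x:\widehat F^x(t)<x-5\ell\beta^x\}\big).
\end{aligned}\tag{3}
$$

**Lemma 2 (Confidence band).** *If $V$ is independent of the data at step $h$, then with probability at least $1-\delta/(dH)$, for all $t\in\mathbb R$,*
$$
F^-(t)\le F(t)\le F^+(t),\qquad |F^\pm(t)-F(t)|\le L\,\beta_{h,i}\big(\psi(F(t))\big).
$$

Both lemmas are proved in Appendix A.

### 3.2 PROP: purity-weighted robust pessimistic value iteration

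> **Algorithm 1 (PROP).** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. For each factor $i$, compute the band (3) for $V=\widehat V_{h+1}$, and set $\widetilde F_i=F^-$.
> 2. Set $\displaystyle\widehat\nu_{h,i}=\min\widehat V_{h+1}+\int_{\min\widehat V_{h+1}}^{\max\widehat V_{h+1}}(\widetilde F_i(t)-\rho)_+\,dt$.
> 3. Set $\widehat Q_h=r_h+\sum_i\phi_i\widehat\nu_{h,i}$. Let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and let $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.

The weights depend only on the design and come from $O(dHN)$ convex programs. Each band is a step function with at most $N$ jumps, so the integrals are finite sums. No variance is estimated.

### 3.3 Performance guarantees of PROP

The first result holds for arbitrary data. It involves only the factors visited by the optimal policy, through
$$
\beta^\star=\max_{P\in\mathcal P^\rho}\Big(\frac1H\sum_{h=1}^H\mathbb E_{\pi^\star,P}\sum_i\phi_i(s_h,a_h)\,\beta_{h,i}(v_\rho)^2\Big)^{1/2}.
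$$
The proofs for this section are in Appendix B.

**Theorem 1.** *With probability at least $1-\delta$, PROP satisfies $\widehat V_h\le V_h^{\widehat\pi}$ for all $h$, and*
$$
\operatorname{SubOpt}(\widehat\pi)\le12\ell L\cdot HR\min\{v_\rho,\beta^\star\}. \tag{4}
$$
*On the same event, for every $\lambda_0>0$ and $\Lambda_h=\lambda_0I+\sum_{\tau}\phi^\tau(\phi^\tau)^\top$, with the sum taken over $\Phi_h$,*
$$
\operatorname{SubOpt}(\widehat\pi)\le LR\sqrt{3+\lambda_0d}\ \max_{P\in\mathcal P^\rho}\sum_h\mathbb E_{\pi^\star,P}\sum_i\phi_i(s_h,a_h)\|\mathbf 1_i\|_{\Lambda_h^{-1}}. \tag{5}
$$

With $\lambda_0=1$, inequality (5) gives the instance-dependent bound of DROP with $R$ in place of $H$. Inequality (4) is the one that captures purity.

#### 3.3.1 The case of an arbitrary design

Call factor $j$ *isolated* if $\phi_j^\tau\in\{0,1\}$ for every sample. In a tabular design every factor is isolated.

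**Theorem 2.** *Let $H\ge2$ and $\rho\in[0,1)$. Suppose that every step has the same design, with two isolated factors, and let $i$ be any other factor. For every algorithm there is a two-state Lin-RMDP with this design on which, with probability at least $1/7$,*
$$
\operatorname{SubOpt}(\widehat\pi)\ge\frac{1}{3072}HR\min\{v_\rho,\beta_i(v_\rho)\}.
$$
*Its optimal policy uses only factor $i$ and the two isolated factors.*

The isolated factors serve to build a rewarding state and a baseline action. Given any design $\Phi$ with $n\ge1$ samples, we *pad* it by adding two new factors with $n$ pure samples each.

Let $I$ be a nonempty set of original factors. Consider all Lin-RMDPs that have the padded design at every step and an optimal policy using only $I$ and the new factors. Let $\mathfrak R(\Phi,I)$ be the infimum of those $\epsilon$ for which some algorithm achieves $\operatorname{SubOpt}\le\epsilon$ with probability at least $0.9$ on each of them.

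**Corollary 1 (Minimax rate of a design).** *For all $\Phi$, $I$, $H\ge2$ and $\rho\in[0,1)$,*
$$
\mathfrak R(\Phi,I)=\widetilde\Theta\Big(HR\min\big\{v_\rho,\ \max_{i\in I}\beta_i(v_\rho)\big\}\Big).
$$
*PROP attains this rate without knowing $I$.*

The covariance matrix may be singular here, and $n$ may be smaller than $d$.

#### 3.3.2 The case of a prescribed covariance

Suppose that $\Lambda=\sum_\tau\phi^\tau(\phi^\tau)^\top$ is invertible and $u=\max_i\|\mathbf 1_i\|_{\Lambda^{-1}}\le1$. Lemma 3 in Appendix A gives
$$\sqrt{v_\rho}\,u\le\max_i\beta_i(v_\rho)\le\sqrt3\,u.$$
Both ends of this range occur for the same $\Lambda$. Consider the following designs on two factors, with $n$ divisible by $8$.

- $\Phi^{(0)}$ has $n/8$ copies of each of $(1,0)$ and $(0,1)$, and $3n/4$ copies of $(\frac12,\frac12)$.
- $\Phi^{(1)}$ has $n/2$ copies of each of $(\frac34,\frac14)$ and $(\frac14,\frac34)$.
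- For $0<\alpha<1$, $\Phi^{(\alpha)}$ consists of $(1-x_k,x_k)$ and $(x_k,1-x_k)$, where $x_k=\frac14(2k/n)^{1/\alpha}$ and $0\le k<n/2$.

The first two designs both have $\Lambda=\frac n{16}\begin{pmatrix}5&3\\3&5\end{pmatrix}$.

**Corollary 2.** *For $\alpha\in[0,1]$, with constants depending only on $\alpha$,*
$$
\mathfrak R(\Phi^{(\alpha)},\{1,2\})=\widetilde\Theta\Big(HR\min\Big\{v_\rho,\sqrt{v_\rho^{1-\alpha}/n}\Big\}\Big).
$$
*Hence, for $\epsilon$ below a small constant times $H(1-\rho)$, the number of samples per step that is necessary and sufficient is, up to logarithms,*
$$
\frac{(1-\rho)^{1-\alpha}H^2R^{1+\alpha}}{\epsilon^2}.
$$

For $\rho\le1/H$ this is $H^{3+\alpha}/\epsilon^2$. In this data model, a guarantee that depends only on $\Lambda$ therefore cannot improve the $H^4$ of DROP. Such a guarantee is nevertheless loose by a factor $H$ on $\Phi^{(0)}$.

## 4 Tightening the Guarantee with Within-Factor Variance

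The bounds for DROP-V and VA-DRPVI involve the variance of $V^\star_{h+1}$ under $P_h^0(\cdot\mid s,a)$. This is the sum of the variance within factors and the variance between their means. The second part comes from the known distribution $\phi(s,a)$, and it can be of order $R^2$ even when every factor is deterministic. We now ask what is possible when only the first part is small.

**Assumption 1.** *For all $h$ and $i$, $\operatorname{Var}_{\mu^0_{h,i}}(V^\star_{h+1})\le\sigma^2$.*

### 4.1 PROP-T: a trimmed variant of PROP

PROP-T changes only the choice of $\widetilde F_i$ in Algorithm 1:
$$
\widetilde F_i(t)=\begin{cases}F^-(t),&F^-(t)+F^+(t)\le1,\\ F^+(t),&\text{otherwise.}\end{cases}
$$
This rule discards the mass in either tail that the data cannot attribute to factor $i$. It does not use $\sigma$. The resulting estimates are no longer pessimistic.

### 4.2 Performance guarantees of PROP-T

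Let $\beta_0=\max_{h,i}\beta_{h,i}(0)$ and $\bar\beta=\max_{h,i}\beta_{h,i}(1/2)$. The proofs for this section are in Appendix C.

**Theorem 3.** *Suppose that Assumption 1 holds and $\bar\beta\le1/(4LR)$. With probability at least $1-\delta$, PROP-T satisfies*
$$
\operatorname{SubOpt}(\widehat\pi)\le4\ell L\cdot H\min\{\sigma\sqrt{\beta_0},\ R\bar\beta\}.
$$

Under full coverage, the condition on $\bar\beta$ holds once $\kappa N\ge48L^2R^2$, and we obtain the last row of Table 1. When $\sigma=0$, PROP-T returns an exactly optimal policy, however small the action gaps are.

**Theorem 4.** *Let $H\ge2$ and $\rho\le1/2$, and let the design and the factor $i$ be as in Theorem 2. Suppose that $\eta\in(0,1/R]$ satisfies*
$$\sum_\tau\frac{\eta^2\phi_i^\tau}{\eta+1-\phi^\tau_i}\le1.$$
*For every algorithm there is a Lin-RMDP with this design, satisfying Assumption 1, on which $\operatorname{SubOpt}(\widehat\pi)\ge cH\min\{\sigma\sqrt\eta,R\eta\}$ with probability at least $1/7$. Here $c>0$ is universal.*

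**Corollary 3.** *Let $H\ge2$, $\rho\le1/2$ and $n\ge384L^2R^2$, where $L$ is computed with $\delta=0.1$. For the padded design $\Phi^{(1)}$, the minimax gap over instances satisfying Assumption 1 is*
$$
\widetilde\Theta\big(H\min\{\sigma n^{-1/4},\ Rn^{-1/2}\}\big).
$$
*For the padded design $\Phi^{(0)}$, which has the same covariance, it is $\widetilde O(H\sigma n^{-1/2})$.*

Mixing therefore changes the exponent of the sample size throughout the range $R^2\lesssim n\lesssim(R/\sigma)^4$, up to logarithms.

## 5 Conclusion

The hidden mass determines what a design is worth for learning a Lin-RMDP. It agrees with the usual covariance penalty on well-mixed designs, gives the tabular rate on pure designs, and describes the cases in between. Our matching lower bound uses two auxiliary factors and a common design across steps. Without them, Theorem 1 is only an upper bound. It also remains open to find the exact rate under Assumption 1 for every design.

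## A Technical Lemmas

### A.1 Properties of the hidden mass

**Lemma 3.** *Fix a design and let $\Lambda=\sum_\tau\phi^\tau(\phi^\tau)^\top$.*

*(a) The function $\beta_i$ is nondecreasing, and $\beta_i(v')\le\sqrt{v'/v}\,\beta_i(v)$ for $v'\ge v>0$.*

*(b) If $v,D\ge0$ and $B=\beta_i(v+D)$, then $B^2\le\beta_i(v)(B+D)$.*

*(c) If $v\le1$, $\lambda_0\ge0$ and $\Lambda+\lambda_0I$ is invertible, then $\beta_i(v)\le\sqrt{3+\lambda_0d}\,\|\mathbf 1_i\|_{(\Lambda+\lambda_0I)^{-1}}$.*

*(d) If $0<v\le1$ and $u=\max_i\|\mathbf 1_i\|_{\Lambda^{-1}}\le1$, then $\max_i\beta_i(v)\ge\sqrt v\,u$.*

*Proof.* Monotonicity is immediate. Let $z$ be optimal at level $v'\ge v$, and let $c\in(0,1]$. Then $cz$ is feasible at level $v$ whenever $v+cz_i\ge c^2(v'+z_i)$. Taking $c=\sqrt{v/v'}$ proves (a). Taking $v'=v+D$ and $c=B/(B+D)$ proves (b).

In (c), the denominators in (2) are at most $3$. A feasible $z$ thus has $z^\top(\Lambda+\lambda_0I)z\le3+\lambda_0d$, and Cauchy–Schwarz applies.

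For (d), take a maximizing $i$ and $z=\sqrt v\,\Lambda^{-1}\mathbf 1_i/u$. Then $\|z\|_\infty=z_i=\sqrt v\,u$ and $z^\top\Lambda z=v$, so $z$ is feasible. ∎

### A.2 Proof of Lemma 1

Let $z$ be optimal in (2). It also maximizes $z'_i$ over $z'\in[-1,1]^d$ subject to $\sum_\tau\langle\phi^\tau,z'\rangle^2/q_\tau\le1$. Indeed, any such point with $z_i'>\beta$ would be feasible in (2).

The origin is strictly feasible for this second program. The Karush–Kuhn–Tucker conditions therefore give
$$
\mathbf 1_i=\lambda\sum_\tau\frac{\langle\phi^\tau,z\rangle}{q_\tau}\phi^\tau+b ,
$$
where $\lambda\ge0$ vanishes unless the quadratic constraint is tight, and $b$ lies in the normal cone of the cube at $z$. In particular, $\langle b,z\rangle=\|b\|_1$. Taking the inner product with $z$ yields $\beta=\lambda+\|b\|_1$.

Set $\omega_\tau=\lambda\langle\phi^\tau,z\rangle/q_\tau$. Then $\sum_\tau\omega_\tau^2q_\tau=\lambda^2$. Finally, $|\langle\phi^\tau,z\rangle|\le\beta+1-\phi_i^\tau\le q_\tau$, so $|\omega_\tau|\le\lambda$. ∎

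### A.3 Proof of Lemma 2

Condition on $V$, and write $Y_\tau=V(y_h^\tau)$ and $\beta=\beta_{h,i}$. Note that $\ell\ge4$. We first show that, with the stated probability, for all grid points $x$ and all $t$,
$$
|\widehat F^x(t)-F(t)|\le5\ell\beta^x+\tfrac12|F(t)-x|. \tag{6}
$$

**Step 1: bias and variance.** Fix $x$, with $\omega$ and $\lambda$ from Lemma 1, and put $D=|F(t)-x|$. Let $g_j=\mu^0_{h,j}(V>t)$, so that $p_\tau=\Pr(Y_\tau>t)=\langle\phi^\tau,g\rangle$. Since $g\in[0,1]^d$ and $g_i=F(t)$, the bias of $\widehat F^x(t)$ is at most $\beta^x-\lambda$.

We have $|p_\tau-g_i|\le1-\phi_i^\tau$ and $q_\tau\ge\beta^x$. As $\psi$ is $1$-Lipschitz,
$$
p_\tau(1-p_\tau)\le\psi(p_\tau)\le\psi(x)+D+1-\phi^\tau_i\le q_\tau(1+D/\beta^x).
$$
Hence $Z(t)=\widehat F^x(t)-\mathbb E\widehat F^x(t)$ has variance at most $\lambda^2(1+D/\beta^x)\le\lambda^2+\beta^xD$.

**Step 2: uniformity in $t$.** We may assume $N_h\ge1$. Let $t_0=-\infty$, $t_{N_h}=\infty$, and
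$$t_k=\min\Big\{t:\sum_\tau\Pr(Y_\tau\le t)\ge k\Big\},\qquad 0<k<N_h.$$
Each open interval $(t_k,t_{k+1})$ contains at most one $Y_\tau$ in expectation. By the Chernoff bound, it contains more than $\ell+2$ of them with probability at most $e^{e-1-\ell-2}\le e^{-\ell}$.

By Bernstein's inequality, for each $x$ and $k<N_h$, the bound
$$
|Z(t_k)|\le\sqrt{2\ell\operatorname{Var}Z(t_k)}+\tfrac23\ell\lambda
$$
fails with probability at most $2e^{-\ell}$. The total failure probability is at most $5N^2e^{-\ell}\le\delta/(dH)$.

Outside these events, take $t\in[t_k,t_{k+1})$. Because $|\omega_\tau|\le\lambda$, we have $|Z(t)-Z(t_k)|\le(\ell+3)\lambda$ and $\operatorname{Var}Z(t_k)\le\operatorname{Var}Z(t)+\lambda^2$. Thus
$$
|Z(t)|\le\big(2\sqrt\ell+\tfrac53\ell+3\big)\lambda+\sqrt{2\ell\beta^xD}\le4\ell\lambda+\ell\beta^x+D/2.
$$
Adding the bias proves (6).

**Step 3: inverting the tests.** Fix $t$ and drop it from the notation. If $x\ge F$, then (6) gives $\widehat F^x\le x+5\ell\beta^x$. Hence $F^-\le F$.

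If $F-F^-\le1/N$, the width bound follows from $\beta\ge1/N$. Otherwise $x=F^-+1/N$ is a grid point below $F$ that fails the test in (3). With $D=F-x$, inequality (6) gives
$$x+5\ell\beta^x\ge\widehat F^x\ge x+D/2-5\ell\beta^x.$$
So $D\le20\ell\beta^x\le20\ell B$, where $B=\beta(\psi(F)+D)$. Lemma 3(b) now gives $B\le(1+20\ell)\beta(\psi(F))$, and
$$
F-F^-\le(400\ell^2+20\ell+1)\,\beta(\psi(F))\le L\,\beta(\psi(F)).
$$
The argument for $F^+$ is symmetric. ∎

### A.4 A testing lemma

We use the following form of Assouad's argument.

**Lemma 4.** *Consider instances indexed by $\xi\in\{\pm1\}^H$. Suppose that for all $\xi$ and $h$, the data law under $\xi$ has KL divergence at most $1/8$ from a law that does not depend on $\xi_h$. Suppose also that every policy satisfies $\operatorname{SubOpt}(\pi)\ge\sum_hc_hm_h$ for constants $c_h\ge0$. Here $m_h$ is the probability that $\pi_h$ chooses the worse of two actions at a fixed state, and flipping $\xi_h$ exchanges the better and worse actions. Then every algorithm has $\operatorname{SubOpt}\ge\frac18\sum_hc_h$ with probability at least $1/7$ on some instance.*

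*Proof.* By Pinsker's inequality and the triangle inequality, flipping $\xi_h$ changes the data law by at most $1/2$ in TV distance. For uniform $\xi$, this gives $\mathbb Em_h\ge1/4$. The variable $\sum_hc_hm_h/\sum_hc_h$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$, and the same holds for some fixed $\xi$. ∎

We verify the KL condition using $\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$.

## B Analysis for PROP

The following facts hold for both algorithms. The function $\widehat V_{h+1}$ depends only on data from later steps. All $dH$ bands therefore satisfy Lemma 2 with probability at least $1-\delta$, and the upper bounds are proved on this event.

Define the backup error
$$e_{h,i}=\nu_{h,i}(\widehat V_{h+1})-\widehat\nu_{h,i}.$$
Both terms lie between $\min\widehat V_{h+1}$ and $\min\widehat V_{h+1}+(1-\rho)\operatorname{sp}(\widehat V_{h+1})$. By backward induction,
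$$
\operatorname{sp}(\widehat V_h)\le R,\qquad 0\le\min\widehat V_{h+1}\le\min\widehat V_h\le H,\qquad |e_{h,i}|\le(1-\rho)R. \tag{7}
$$

### B.1 Proof of Theorem 1

**Step 1: pessimism.** Let $F$ be the tail of $\widehat V_{h+1}$ under $\mu^0_{h,i}$. Integrals in $t$ run over the range of $\widehat V_{h+1}$, which has length at most $R$. By (1) and Lemma 2,
$$
0\le e_{h,i}\le L\int\beta_{h,i}(\psi(F(t)))\,\mathbb 1\{F(t)>\rho\}\,dt. \tag{8}
$$
Since $\nu_{h,i}$ is monotone, backward induction gives $\widehat V_h\le V_h^{\widehat\pi}$.

**Step 2: reduction to backup errors.** Let $\widehat\mu_{h,i}$ be the minimizer for $\widehat V_{h+1}$ described before (1). These factors define a kernel in $\mathcal P^\rho$. Expectations below are conditional on the data and refer to the process
$$
s_1\sim\zeta,\qquad a_h=\pi_h^\star(s_h),\qquad i_h\sim\phi(s_h,a_h),\qquad s_{h+1}\sim\widehat\mu_{h,i_h}.
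$$
Greediness gives
$$
\widehat V_h(s_h)\ge r_h(s_h,a_h)+\mathbb E[\widehat V_{h+1}(s_{h+1})-e_{h,i_h}\mid s_h]. \tag{9}
$$
The robust Bellman equation gives $V^\star_h(s_h)\le r_h(s_h,a_h)+\mathbb E[V^\star_{h+1}(s_{h+1})\mid s_h]$. Subtracting, telescoping and using Step 1, we obtain
$$
\operatorname{SubOpt}(\widehat\pi)\le\mathcal E:=\sum_h\mathbb E\,e_{h,i_h}.
$$
By (8), $e_{h,i}\le LR\beta_{h,i}(1/2)$. Lemma 3(c) then proves (5).

**Step 3: the case $\rho\ge1/2$.** Here $R\le2$, and $F>\rho$ implies $\psi(F)\le1-\rho\le2v_\rho$. By (8) and Lemma 3(a), $e_{h,i}\le\sqrt2LR\beta_{h,i}(v_\rho)$, so $\mathcal E\le\sqrt2LHR\beta^\star$. By (7), also $\mathcal E\le H(1-\rho)R\le2HRv_\rho$. This proves (4).

From now on let $\rho<1/2$. Then $\operatorname{SubOpt}\le H\le2HRv_\rho$, so it remains to prove the bound involving $\beta^\star$.

**Step 4: bounding the error by a variance.** Under $\widehat\mu_{h,i}$, let $\widehat V_{h+1}$ have mean $m$, variance $\varsigma_{h,i}^2$ and tail $G=(F-\rho)_+$. We have $\psi(F)\le\psi(G)+\rho$, $\rho\le1/R$ and $v_\rho\ge1/(2R)$. Lemma 3(a) therefore gives
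$$
\beta_{h,i}(\psi(F))\le\beta_{h,i}(v_\rho)\sqrt{2+2R\,\psi(G)}.
$$
By Chebyshev's inequality, $\psi(G(t))\le\min\{1,\varsigma_{h,i}^2/(t-m)^2\}$. Splitting at $|t-m|=1$ shows that $\int\sqrt{\psi(G)}\,dt\le2+2\varsigma_{h,i}\log R$. Substituting into (8) and using $3+2\log R\le2\ell$,
$$
e_{h,i}\le\sqrt2L\,\beta_{h,i}(v_\rho)\big(3R+2\sqrt R\,\varsigma_{h,i}\log R\big)\le3\ell L\,\beta_{h,i}(v_\rho)\sqrt{R(R+\varsigma_{h,i}^2)}. \tag{10}
$$

**Step 5: total variance.** Put
$$U_h=R+\min\widehat V_h-\widehat V_h(s_h),\qquad D_h=\min\widehat V_h-\min\widehat V_{h+1}+\mathbb E[e_{h,i_h}\mid s_h].$$
By (7) and (8), $U_h\in[0,R]$, $D_h\ge0$ and $\sum_h\mathbb ED_h\le H+\mathcal E$. Inequality (9) gives $\mathbb E[U_{h+1}\mid s_h]\ge U_h-D_h$, and hence
$$U_h^2-(\mathbb E[U_{h+1}\mid s_h])^2\le2RD_h.$$
Conditioning on $i_h$ can only reduce the expected variance, so
$$
\sum_h\mathbb E\varsigma^2_{h,i_h}\le\sum_h\mathbb E\operatorname{Var}(U_{h+1}\mid s_h)\le\sum_h\mathbb E\big[U_{h+1}^2-U_h^2+2RD_h\big]\le R^2+2R(H+\mathcal E).
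$$
Since $R\le H$, it follows that $\sum_h\mathbb E[R+\varsigma^2_{h,i_h}]\le4R(H+\mathcal E)$.

**Step 6: conclusion.** By (10) and Cauchy–Schwarz,
$$\mathcal E\le A\sqrt{H(H+\mathcal E)},\qquad A=6\ell LR\beta^\star.$$
If $A\ge1$, then $\operatorname{SubOpt}\le H\le AH$. If $A<1$, the inequality first gives $\mathcal E\le2H$ and then $\mathcal E\le2AH$. Both cases yield (4). ∎

**Remark 1 (Unknown rewards).** Suppose that $\theta_h\in[0,1]^d$ is unknown and the logged rewards $r_h^\tau$ are observed. With the weights for $v=0$, the estimate $(\sum_\tau\omega_\tau r_h^\tau-\beta_{h,i}(0))_+$ lies between $\theta_{h,i}-2\beta_{h,i}(0)$ and $\theta_{h,i}$. Adding this error to $e_{h,i}$ preserves the bound $\widetilde O(HR\beta^\star)$.

### B.2 Proof of Theorem 2

**Step 1: construction.** Let the isolated factors be $d-1$ and $d$. Write $v=v_\rho$ and $\beta=\beta_i(v)$, and let $z$ be optimal in (2). By isolation, we may take $z_{d-1}=z_d=0$. Put
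$$
w=\frac{v}{8(v+\beta)}z,\qquad\text{so that}\qquad \|w\|_\infty\le\frac18,\qquad\frac{\min\{v,\beta\}}{16}\le w_i\le\frac v8 .
$$
The states are $0$ and $1$, and the initial state is $0$. For $\xi\in\{\pm1\}^H$, define
$$
\mu^0_{h,j}(\{1\})=\begin{cases}1,&j=d,\\ \rho+v/4,&j=d-1,\\ \rho+v/4+\xi_hw_i,&j=i,\\ 1/2+\xi_hw_j,&\text{otherwise.}\end{cases}
$$
These are probabilities because $v\le1-\rho$. The reward is $\phi_d(s,a)$.

State $0$ has two actions, with features $\mathbf 1_i$ and $\mathbf 1_{d-1}$. State $1$ has an action with feature $\mathbf 1_d$ and one action for each vector of the design. The data are logged at state $1$. Actions may be repeated so that both states have the same action set.

**Step 2: the cost of a mistake.** Let $\bar P\in\mathcal P^\rho$ replace each probability $p$ above by $(p-\rho)_+$. By (1), $\bar P$ is a worst-case kernel for any function with $V(1)\ge V(0)$.

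Let $\Delta_h=V_h^\star(1)-V_h^\star(0)$ and $\gamma=1-\rho-3v/8\ge0$. Backward induction shows that the action $\mathbf 1_d$ is optimal at state $1$, and that $\Delta_h\ge1+\gamma\Delta_{h+1}\ge0$. Thus $V^\star$ is also the optimal value of the ordinary MDP with kernel $\bar P$.

We have $1-\gamma\le2/R$. Also, $\gamma^k\le1/(1+k(1-\gamma))$ implies $\sum_{j<k}\gamma^j\ge k/(1+k(1-\gamma))$. Therefore
$$
\Delta_{h+1}\ge\frac{H-h}{1+2H/R}\ge\frac{(H-h)R}{3H}.
$$

Under $\bar P$ and any policy, $\Pr(s_{h+1}=1)\le(1-\rho)\Pr(s_h=1)+3v/8$. Hence $\Pr(s_h=1)\le3vR/8\le1/2$ for all $h$. The worse action at state $0$ has gap $w_i\Delta_{h+1}$. Since $V^\pi\le V^{\pi,\bar P}$, the performance difference identity in $\bar P$ gives
$$
\operatorname{SubOpt}(\pi)\ge\sum_hc_hm_h,\qquad c_h=\frac{w_i(H-h)R}{6H},\qquad\sum_hc_h\ge\frac{HR\min\{v,\beta\}}{384}.
$$

**Step 3: information.** Compare $\xi$ with the instance in which $\xi_h$ is replaced by $0$. Pure samples of the isolated factors have the same law in both. In the reference instance, any other sample at step $h$ equals $1$ with probability
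$$p_\tau=\phi_i^\tau(\rho+v/4)+(1-\phi_i^\tau)/2.$$
Since $\psi$ is concave and $\psi(\rho+v/4)\ge v/4$,
$$
p_\tau(1-p_\tau)\ge\tfrac12\psi(p_\tau)\ge\frac{v+1-\phi_i^\tau}{8}\ge\frac{v}{v+\beta}\cdot\frac{v+\beta+1-\phi_i^\tau}{8}.
$$
By (2), the KL divergence is at most
$$\sum_\tau\frac{\langle\phi^\tau,w\rangle^2}{p_\tau(1-p_\tau)}\le\frac{v}{8(v+\beta)}\le\frac18.$$
Lemma 4 completes the proof. ∎

**Remark 2 (Trajectory data).** The same instances are hard for trajectories. Let the design have $n$ samples, and start from the uniform distribution. The behavior policy plays $\mathbf 1_{d-1}$ at state $0$. At state $1$ it plays a uniformly random design action with probability $1/H$, and $\mathbf 1_d$ otherwise. In $nH$ trajectories, each design action is played between $1/(2e)$ and $1$ times per step in expectation. By the chain rule, the KL bound in Step 3 still holds, so Theorem 2 applies with half the constant.

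### B.3 Proof of Corollary 1

Padding does not change the hidden mass of an original factor, since the new coordinates of $z$ can be set to zero. If $x$ is the hidden mass of a new factor, then $nx^2\le v+x$. This makes $x\mathbf 1_i$ feasible in (2) for every original factor $i$, so $x\le\beta_i(v)$. Hence $\beta^\star\le\max_{i\in I}\beta_i(v_\rho)$. Apply Theorem 1 with $\delta=0.1$, and Theorem 2 with the maximizing $i\in I$. ∎

### B.4 Proof of Corollary 2

By symmetry it suffices to consider $\beta=\beta_1(v)$. We claim that for $v\in[0,1]$,
$$
\beta\asymp\sqrt{v^{1-\alpha}/n}+n^{-1/(1+\alpha)}. \tag{11}
$$
All the designs have $\Lambda\succeq(n/8)I$. Every feasible $z$ thus satisfies $\|z\|_2^2\le24/n$.

- For $\alpha=0$, the pure samples force $n\beta^2/8\le v+\beta$. Conversely, $x\mathbf 1_1$ is feasible when $nx^2\le v+x$.
- For $\alpha=1$, we have $\beta\le\sqrt{24/n}$. Conversely, $x\mathbf 1_1$ is feasible when $4nx^2\le1$.
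- For $0<\alpha<1$, let $S(y)=\sum_k(y+x_k)^{-1}$. Comparison with an integral gives $S(y)\asymp ny^{\alpha-1}$ for $1/n\le y\le2$. The point $x\mathbf 1_1$ is feasible when $x\le1$ and $2x^2S(v+x)\le1$. Conversely, let $z$ be optimal and write $(1-x_k)\beta=\langle(1-x_k,x_k),z\rangle-x_kz_2$. Squaring, dividing by $v+\beta+x_k$ and summing gives
$$\tfrac9{16}\beta^2S(v+\beta)\le2+2z_2^2\sum_kx_k\le8.$$
Since also $\beta\ge1/n$, the value $\beta$ is comparable to the positive solution of $nx^2=(v+x)^{1-\alpha}$.

This proves (11). If $n\ge v^{-(1+\alpha)}$, the first term of (11) dominates. Otherwise both terms exceed $v$. Corollary 1 now gives the result. ∎

## C Analysis for PROP-T

### C.1 Proof of Theorem 3

Let $\bar e=\max_{h,i}|e_{h,i}|$. Each $\nu_{h,i}$ is nonexpansive in the supremum norm, so both $V_1^\star$ and $V_1^{\widehat\pi}$ are within $H\bar e$ of $\widehat V_1$. Thus $\operatorname{SubOpt}\le2H\bar e$. Lemma 2 gives $\bar e\le LR\bar\beta$, which proves the second bound in the theorem. It remains to show that $\bar e\le2\ell L\sigma\sqrt{\beta_0}$.

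**Step 1: the effect of trimming.** Fix $h$, $i$ and $t$. Both ends of the band are within $L\beta_{h,i}(\psi(F))\le L\bar\beta\le1/4$ of $F$.

- If $F<1/4$, the rule selects $F^-\in[0,F]$.
- If $F>3/4$, it selects $F^+\in[F,1]$.
- Otherwise $\psi(F)\ge1/4$.

In each case, $|\widetilde F_i-F|\le\min\{\psi(F),L\beta_{h,i}(\psi(F))\}$.

For $B=\beta_{h,i}(x)$, Lemma 3(b) gives $B^2\le\beta_0(B+x)$. If $B\le x$, then $B\le\sqrt{2\beta_0x}$. If $B>x$, then $x<B\le2\beta_0$, so $x\le\sqrt{2\beta_0x}$. Hence
$$
|\widetilde F_i-F|\le f(\psi(F)),\qquad f(x)=\min\{x,\ L\sqrt{2\beta_0x},\ L\bar\beta\}. \tag{12}
$$

**Step 2: integrating the tails.** Let $\Gamma_h=\operatorname{sp}(\widehat V_h-V_h^\star)$. Up to an additive constant, $\widehat V_{h+1}$ is within $\Gamma_{h+1}/2$ of $V^\star_{h+1}$. By Assumption 1 and Chebyshev's inequality, there is an interval of length $\Gamma_{h+1}$ such that $\psi(F(t))\le\sigma^2/u^2$ whenever $t$ is at distance $u>0$ from it. By (12),
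$$
|e_{h,i}|\le L\bar\beta\,\Gamma_{h+1}+2\int_0^\infty f\big(\min\{1,\sigma^2/u^2\}\big)\,du .
$$
Splitting at $u=\sigma$ and $u=\sigma/\sqrt{\beta_0}$ bounds the integral by
$$\sigma\sqrt{\beta_0}\,\Big[\sqrt2L\big(1+\tfrac12\log(1/\beta_0)\big)+1\Big].$$
Since $\beta_0\ge1/N$ and $1+\frac12\log N\le\ell/4$, we get
$$
|e_{h,i}|\le L\bar\beta\,\Gamma_{h+1}+\ell L\sigma\sqrt{\beta_0}. \tag{13}
$$

**Step 3: contraction of the span.** The description of the minimizer before (1) shows that
$$
\nu_{h,i}(V)=\rho\min V+\min\Big\{\sum_s\mu(s)V(s):\ 0\le\mu\le\mu^0_{h,i},\ \sum_s\mu(s)=1-\rho\Big\}.
$$
The first term does not depend on $i$. Consequently, the differences $\nu_{h,i}(\widehat V_{h+1})-\nu_{h,i}(V^\star_{h+1})$ all lie in one interval of length $(1-\rho)\Gamma_{h+1}$. Averaging over factors and maximizing over actions gives $\Gamma_h\le(1-\rho)\Gamma_{h+1}+2\bar e$, and so $\Gamma_h\le2R\bar e$.

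Since $2RL\bar\beta\le1/2$, inequality (13) yields $\bar e\le\bar e/2+\ell L\sigma\sqrt{\beta_0}$, as required. ∎

### C.2 Proof of Theorem 4

**Step 1: construction.** Let the isolated factors be $d-1$ and $d$. The states are $0,1,2$, and the initial state is $1$.

- State $0$ has one action, with feature $\mathbf 1_d$.
- State $1$ has two actions, with features $\mathbf 1_i$ and $\mathbf 1_{d-1}$.
- State $2$ has the actions of state $1$ and one action for each vector of the design. The data are logged there, and no factor leads to it.

Let $T=\lceil R\rceil\in[2,H]$. When $T$ divides $h$, every factor leads to state $1$. At the other steps,
$$
\mu^0_{h,j}(\{0\})=\begin{cases}\eta/4,&j=d-1,\\ \eta/4+\xi_h\eta/8,&j=i,\\ 1,&\text{otherwise.}\end{cases}
$$
The reward is $r_0(\phi_i+\phi_{d-1})$, where $r_0=\min\{1,\sigma/(R\sqrt\eta)\}$.

**Step 2: values.** As in Appendix B.2, let $\bar P$ replace each probability $p$ of state $1$ by $(p-\rho)_+$, moving the difference to state $0$. By backward induction, $V_h^\star(2)\ge V_h^\star(1)\ge V_h^\star(0)$, and $V^\star$ is the optimal value under $\bar P$.

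Let $\Delta_h=V_h^\star(1)-V_h^\star(0)$ and $\gamma=1-\rho-3\eta/8$. If $T$ divides $h$, then $\Delta_h=r_0$. Otherwise
$$r_0+\gamma\Delta_{h+1}\le\Delta_h\le r_0+(1-\rho)\Delta_{h+1}.$$
In particular $\Delta_h\le r_0R$. The variance of $V^\star_{h+1}$ under each factor is then at most $\eta r_0^2R^2\le\sigma^2$, so Assumption 1 holds.

**Step 3: the cost of a mistake.** Since $\rho\le1/2$, $\rho R\le1$ and $\eta R\le1$,
$$
\gamma^{T-1}\ge(1-\rho)^R(1-3\eta/4)^R\ge\tfrac1{16}.
$$
There are at least $H/(2T)$ complete blocks of $T$ steps. Under $\bar P$, each starts in state $1$ with probability at least $1/2$. If $h$ is the $k$-th step of such a block and $k<T$, then every policy has $\Pr(s_h=1)\ge1/32$, and $\Delta_{h+1}\ge r_0(T-k)/16$. The worse action at state $1$ has gap $\eta\Delta_{h+1}/8$.

The performance difference identity in $\bar P$ therefore gives $\operatorname{SubOpt}(\pi)\ge\sum_hc_hm_h$, with $c_h=2^{-12}r_0\eta(T-k)$ at these steps and $c_h=0$ elsewhere. Using $T-1\ge R/2$,
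$$
\sum_hc_h\ge2^{-15}r_0\eta HR=2^{-15}H\min\{R\eta,\sigma\sqrt\eta\}.
$$

**Step 4: information.** Replace $\xi_h$ by $0$. Only samples with $\phi_i^\tau>0$, at a step not divisible by $T$, can change. In the reference instance, such a sample equals $0$ with probability $p_\tau=\phi_i^\tau\eta/4+1-\phi_i^\tau$. We have $p_\tau\ge(\eta+1-\phi_i^\tau)/4$ and $1-p_\tau\ge\phi_i^\tau/2$. The probability shifts by $\phi_i^\tau\eta/8$, so the KL divergence is at most
$$\frac18\sum_\tau\frac{\eta^2\phi_i^\tau}{\eta+1-\phi_i^\tau}\le\frac18.$$
Lemma 4 proves the theorem with $c=2^{-18}$. ∎

### C.3 Proof of Corollary 3

By Appendices B.3 and B.4, both padded designs have $\beta_0\le\bar\beta\le\sqrt{24/n}\le1/(4LR)$, and $\beta_0\le8/n$ for $\Phi^{(0)}$. Theorem 3 gives both upper bounds.

For $\Phi^{(1)}$, take $i=1$ and $\eta=1/(2\sqrt n)\le1/R$. The sum in Theorem 4 is at most $4n\eta^2=1$, and the lower bound follows. ∎
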